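# An Inexact Interior-Point Algorithm for Linear Programs That Competes with Exact Path Following, Instance by Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare inexact and exact interior-point methods on individual linear programs. We give an infeasible-interior-point algorithm whose linear solver only has to halve the residual, in a fixed block-weighted norm. Suppose some path-following method reduces the path parameter from $1$ to $2^{-L}$ along $T$ line segments that are affine in this parameter and stay, in each coordinate, within a constant factor of the central path. Then our algorithm, with one parameter chosen according to that factor, needs at most $3T$ iterations and, after initialization, $O(T\log^2(2n)+L)$ solver calls. For methods that use polynomial arcs of arbitrary degrees $p_k$, the same bounds hold with $T$ replaced by $O(\sum_k p_k\log(2p_k))$. The hidden constants depend only on the constant factor. Against methods in wide neighborhoods we lose a further factor $n$, up to logarithms. We assume a solvable problem of full row rank, a lower bound on the smallest singular value, and a centered starting point that is feasible or dominates an optimal pair. Neither nondegeneracy nor strict feasibility is needed.

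*AMS subject classification.* Primary: 90C05, Secondary: 90C51, 65K05.

*Key words.* Linear program, infeasible-interior-point method, inexact search direction, residual, instance optimality, higher-order method.

## 1. Introduction

Interior-point methods usually take far fewer iterations than their worst-case bounds allow. A worst-case bound for an inexact method therefore says little about the cost of inexactness. It leaves open that a problem which is easy for an exact method becomes hard once errors are admitted.

### 1.1 The Cost of Inexactness on a Given Problem

Freund, Jarre, and Mizuno [6] studied Newton systems that are solved with control of the residual only. They wanted a method whose iteration count on a given linear program stays close to that of a good exact method. They proved global convergence, and they supported the comparison of iteration counts by experiments. They also gave up corrector steps and very long steps, since these seem to lose their advantage under iterative solvers.

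Later work established polynomial worst-case bounds for inexact methods [4, 7, 10, 13] and developed practical stopping rules [19]. Bounds for individual instances are known for exact methods. Some are expressed by a curvature integral [16, 18]. Allamigeon, Dadush, Loho, Natura, and Végh [1] gave a method whose iteration count is within a factor polynomial in $n$ of the least number of line segments that traverse a wide neighborhood. Dadush, Ma, Natura, and Végh [3] showed that the trust-region method of [11] is within a constant factor of the least number of segments in the Euclidean neighborhood. The results of [1, 3] concern feasible iterates and comparison with straight lines.

We prove a comparison of the kind sought in [6], for a new algorithm and under the assumptions of Section 2.2. It goes beyond the results just mentioned in three respects.

- The solver may leave half of the residual of each system, and its errors may be chosen by an adversary. The iterates need not be feasible.
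- The competing method may use polynomial arcs of any degree in the path parameter, in the spirit of power-series methods [15].
- The competing method only has to stay within a constant factor of the central path in each coordinate. This is much weaker than staying in a Euclidean neighborhood, yet the loss in solver calls is only $\log^2(2n)$ per segment, plus a term proportional to the number of digits requested.

Several ingredients are borrowed. Absorbing a residual by means of the pseudoinverse is the idea of [6, Proposition 1]. Our steady intervals are a variant of the polarized segments of [1], where their connection with line segments was found. Proposition 8 is a potential argument in the spirit of [1, 3]. We write the centering equation in the smoothed fixed-point form used by Jiang, Kyng, and Zöcklein [8], who work with exact projections. Changing a nonlinearity outside the box where the solution is expected appears in [2, 9]. Our test for decreasing variables is a Tapia indicator [5].

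### 1.2 Outline

Section 2 states the problem and the assumptions. Section 3 defines the competing methods and our algorithm. Section 4 analyzes the inexact solves. Section 5 proves the complexity bounds. Section 6 gives an example, and Section 7 discusses the limits of the result.

### 1.3 Notation

Products, quotients, inequalities, and scalar functions of vectors are taken componentwise, and $e$ is the vector of ones. The norm $\|\cdot\|$ is Euclidean. We write $\log$ for the binary logarithm and $\ln$ for the natural one. A positive function *varies by at most a factor* $G$ on an interval if the ratio of any two of its values there is at most $G$. From now on, $O(\cdot)$ hides absolute constants only.

## 2. The Problem

### 2.1 Formulation and Central Path

Let $A\in\mathbb R^{m\times n}$. We consider the pair
$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge0\}, \tag{1}$$
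and write $z=(x,y,s)$. The starting point $z^0$ is centered, that is, $x^0,s^0>0$ and $x^0s^0=\mu_0e$.

We pass to the variables $x/x^0$, $y/\mu_0$, $s/s^0$, and so assume that $x^0=s^0=e$. All data refer to this scaling. Put $\bar b=Ae-b$ and $\bar c=A^Ty^0+e-c$. The central path $z(t)$, $0<t\le1$, is defined by
$$Ax=b+t\bar b,\qquad A^Ty+s=c+t\bar c, \tag{2}$$
$$xs=te,\qquad x,s>0. \tag{3}$$
For a feasible start it is the usual central path. The task is to approximate $z(2^{-L})$ for a given integer $L\ge1$.

### 2.2 Assumptions

We assume the following throughout.

**(A1)** The matrix $A$ has full row rank, and a number $0<\sigma\le\sigma_{\min}(A)$ is known.

**(A2)** Problem (1) has an optimal solution $z^*$ with $e^T(x^*+s^*)\le2n$.

For a solvable problem, (A2) holds if $x^0\ge x^*$ and $s^0\ge s^*$. It also holds if the start is feasible, because then $(e-x^*)^T(e-s^*)=0$.

The point $(1-t)z^*+tz^0$ satisfies (2) and has positive $x$- and $s$-components. Hence $z(t)$ exists, is unique, and is continuous in $t$ [6, 12]. We put
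$$B=\|\bar b\|/\sigma+\|\bar c\|.$$
Arithmetic outside the linear solver is exact.

## 3. An Inexact Interior-Point Algorithm

### 3.1 Trajectories and Steady Intervals

**Definition.** Let $M\ge1$ and $p\ge1$. An *$M$-arc of degree $p$* over a closed interval $I\subset(0,1]$ is a pair of real vector polynomials $\tilde x(t),\tilde s(t)$ of degree at most $p$ such that
$$x(t)/M\le\tilde x(t)\le Mx(t),\qquad s(t)/M\le\tilde s(t)\le Ms(t)\qquad(t\in I).$$
An *$M$-trajectory* is a finite family of $M$-arcs whose intervals cover $[2^{-L},1]$.

The arcs need not join up or satisfy (2), and they may be chosen with full knowledge of the path.

Two neighborhoods are standard. Both consist of points with $x,s>0$ that satisfy (2). The Euclidean neighborhood requires
$$\|xs-te\|\le\beta t,\qquad 0<\beta<1, \tag{4}$$
and the wide neighborhood requires
$$x^Ts=nt,\quad xs\ge te/\beta,\qquad \beta>1. \tag{5}$$
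By Proposition 5 below, arcs in (4) have $M=(1+\beta)/(1-\beta)$, and arcs in (5) have $M=2n\beta$. For example, a run of the predictor-corrector method [14] from a feasible centered point yields a trajectory with constant $M$ and one arc of degree one per iteration.

The following quantity links trajectories to our algorithm.

**Definition.** A closed interval $I\subset(0,1]$ is *$G$-steady* if, for every $i$, at least one of $x_i(t)$ and $s_i(t)$ varies by at most a factor $G$ on $I$. Let $P_G$ be the least number of $G$-steady intervals that cover $[2^{-L},1]$.

### 3.2 The Newton Systems

For $\hat x>0$ and $t>0$, put $\hat s=t/\hat x$ and
$$J\Delta=\bigl(A\Delta x,\ \ A^T\Delta y+\Delta s,\ \ \hat s\,\Delta x+\hat x\,\Delta s\bigr).$$
This is the nonsingular Newton matrix of (2) and (3) at $(\hat x,\hat s)$. We call $\hat x$ a *scaling*. The associated normal matrix is $t^{-1}A\operatorname{diag}(\hat x)^2A^T$, so systems with the same scaling can share a factorization or a preconditioner.

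Residuals are measured in the fixed norm
$$\|(r_1,r_2,r_3)\|_*=8n\bigl(\|r_1\|/\sigma+\|r_2\|\bigr)+\|r_3\|.$$
A *solver call* with right-hand side $r$ returns an arbitrary $\Delta$ with
$$\|J\Delta-r\|_*\le\tfrac12\|r\|_*. \tag{6}$$
Nothing else is assumed about $\Delta$.

### 3.3 A Trial Step

The algorithm has one parameter $G\ge2$. Put
$$\kappa=9G^3,\qquad \delta=\frac1{300\kappa^3},\qquad \varphi(a)=\sqrt{4+\min\{a^2,\kappa^2\}}.$$
Given $t$ and $\hat x$, let $u=x/\hat x$, $v=s/\hat s$, and $a(z)=u-v$. Condition (3) is equivalent to $u+v=\sqrt{4+(u-v)^2}$. We truncate its right-hand side and define
$$R(z)=\bigl(Ax-b-t\bar b,\ \ A^Ty+s-c-t\bar c,\ \ t\,(u+v-\varphi(a(z)))\bigr).$$

**Trial** (input: $t$, a scaling $\hat x$, and a point $z$)

1) While $\|R(z)\|_*>\delta t$, find $\Delta$ with
$$\|J\Delta+R(z)\|_*\le\|R(z)\|_*/(4\kappa^2), \tag{7}$$
and replace $z$ by $z+\Delta$.

2) *Accept* $z$ if $\|a(z)\|_\infty\le\kappa-1$. Otherwise *reject*.

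Condition (7) is met by $\lceil\log(4\kappa^2)\rceil$ solver calls, each applied to the residual left by the previous ones. The intermediate points of a trial need not be positive.

### 3.4 Specification of the Algorithm

We write $t=2^{-\tau}$ and restrict $\tau$ to the grid of multiples of $h_0=1/(16n)$. The iterate $z^k$ belongs to $t_k=2^{-\tau_k}$, and $\tau_0=0$.

**Algorithm 1**

*First iteration.* Put $\tau_1=h_0$. Obtain $z^1$ from a trial with input $t_1$, $e$, $z^0$. Put $d=(z^0-z^1)/(1-t_1)$.

*For $k=1,2,\dots$, while $\tau_k<L$, do:*

1) Put $\theta_i=1$ if $x_i^k/x_i^{k-1}<\sqrt{t_k/t_{k-1}}$, and $\theta_i=0$ otherwise.

2) The *trial at offset $h$* uses
$$t=2^{-h}t_k,\qquad \hat x_i=2^{-\theta_i\lfloor h\rfloor}x_i^k. \tag{8}$$
It starts from $z'-(t'-t)d$, where $z'$ is the most recently accepted point and $t'$ is its parameter.

3) Try the offsets $1,2,4,\dots$, each capped at $L-\tau_k$, until one is rejected or the offset $L-\tau_k$ is accepted.

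4) After a rejection, bisect on the grid between the last accepted offset (zero if there is none) and the rejected one. Keep an accepted lower end and a rejected upper end, until they differ by $h_0$.

5) Let $\ell_k$ be the last accepted offset and $z^{k+1}$ the corresponding point. Put $\tau_{k+1}=\tau_k+\ell_k$.

### 3.5 The Main Result

Theorem 1 in Section 5 shows that Algorithm 1 takes at most $3P_G$ iterations. For fixed $G$, the number of solver calls is of order at most $P_G\log^2(2n)+L+\log(2+B)$. An iteration contains a search and costs more than one Newton step, so the number of calls is the better measure of work.

Theorem 2 bounds $P_G$ in terms of any trajectory. A line segment accounts for one steady interval. An arc of degree $p$ accounts for a number of order $p\log(2p)$, when $M$ is fixed and $G$ is large enough. These counts do not depend on the dimension.

## 4. Inexact Search Directions

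### 4.1 Analysis of the Perturbed Path

Put $\Psi(t)=\bigl(x(t)^Ts^*+s(t)^Tx^*\bigr)/t$.

**Proposition 1** *Let $0<t'\le t\le1$, $\gamma=t'/t$, and $q=x(t')/x(t)$, so that $s(t')/s(t)=\gamma/q$. Then*
$$\sum_i\Bigl(q_i+\frac\gamma{q_i}\Bigr)=n(1+\gamma)+(1-\gamma)\bigl(\Psi(t)-\Psi(t')\bigr). \tag{9}$$
*Moreover, $0\le\Psi(t)\le3n$ and $e^T(x(t)+s(t))\le3n$. If $\gamma\ge2^{-h_0}$, then all $q_i$ and $\gamma/q_i$ lie in $[1/2,2]$.*

**Proof:** The vector $x(t')-\gamma x(t)-(1-\gamma)x^*$ lies in the kernel of $A$. The corresponding combination of the $s$-vectors lies in the range of $A^T$. Expanding their inner product and dividing by $t'$ gives (9).

Take $t=1$ in (9). Since $\Psi(1)\le2n$,
$$e^T(x(t')+s(t'))+(1-t')\Psi(t')\le n(3-t').$$
Thus the first term is at most $3n$. It is also at least $2n\sqrt{t'}\ge2nt'$, which gives $\Psi(t')\le3n$.

The sum in (9) is therefore at most $n(4-2\gamma)$. Each of its terms is at least $2\gamma$. If $\gamma\ge2^{-h_0}\ge1-h_0$, then
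$$q_i+\gamma/q_i\le4n(1-\gamma)+2\gamma\le9/4.$$
Since $\gamma\ge15/16$, this excludes $q_i\ge2$ and $q_i\le1/2$. The same argument applies to $\gamma/q_i$. □

### 4.2 Analysis of a Trial

**Proposition 2** *If $\hat x,\hat s\le4ne$, then $t\|a(\Delta)\|\le\|J\Delta\|_*$ for every $\Delta$.*

**Proof:** Let $J\Delta=(r_1,r_2,r_3)$ and $\xi=A^+r_1$, so that $\|\xi\|\le\|r_1\|/\sigma$. The vectors $\Delta x-\xi$ and $\Delta s-r_2$ are orthogonal. Since $\hat x\hat s=te$, so are $\hat s(\Delta x-\xi)$ and $\hat x(\Delta s-r_2)$. The difference of the last two vectors thus has the same norm as their sum, which is $r_3-\hat s\xi-\hat xr_2$. Hence
$$t\|a(\Delta)\|=\|\hat s\Delta x-\hat x\Delta s\|\le\|r_3\|+2\|\hat s\xi\|+2\|\hat xr_2\|\le\|J\Delta\|_*.\qquad\square$$

The next proposition shows that a trial succeeds as soon as the scaling is correct up to a constant factor in each coordinate.

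**Proposition 3** *Let $0<t\le1$ and $\hat x,\hat s\le4ne$.*

a) *Each pass through Step 1) of the trial multiplies $\|R(z)\|_*$ by at most $1-1/(2\kappa^2)$.*

b) *An accepted point satisfies $u,v\le(\kappa+2)e$ and*
$$\|x/x(t)-e\|\le0.01,\qquad\|s/s(t)-e\|\le0.01. \tag{10}$$

c) *If $\hat x$ is within a factor $\kappa-2$ of $x(t)$ in each coordinate, then the trial accepts.*

**Proof:** The function $\varphi$ has Lipschitz constant $\kappa/\sqrt{\kappa^2+4}\le1-\kappa^{-2}$. Since $t(u+v)=\hat sx+\hat xs$,
$$R(z+\Delta)=R(z)+J\Delta-\bigl(0,\,0,\,t[\varphi(a(z+\Delta))-\varphi(a(z))]\bigr). \tag{11}$$
Let $\eta=1/(4\kappa^2)$. By (7) and Proposition 2,
$$\|R(z+\Delta)\|_*\le\bigl[\eta+(1-\kappa^{-2})(1+\eta)\bigr]\|R(z)\|_*.$$
This proves a). If the passes are continued indefinitely, the steps are summable, so $R$ has a zero $z^\#$.

For arbitrary $z$, apply (11) and Proposition 2 with $\Delta=z^\#-z$. This gives
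$$t\|a(z)-a(z^\#)\|\le\kappa^2\|R(z)\|_*.$$
Two zeros of $R$ thus have the same value of $a$, hence the same image under $J$. So the zero is unique.

At termination, $\|a(z)-a(z^\#)\|\le\kappa^2\delta$. The third block of $R$ then gives $\|u+v-u^\#-v^\#\|\le2\kappa^2\delta$. Therefore
$$\|u-u^\#\|,\ \|v-v^\#\|\le\tfrac32\kappa^2\delta=\frac1{200\kappa}. \tag{12}$$

If the trial accepts, then $\|a(z^\#)\|_\infty\le\kappa$, and the truncation is inactive at $z^\#$. Hence $z^\#=z(t)$, and all components of $u^\#$ and $v^\#$ lie in $[1/(\kappa+1),\kappa+1]$. Now b) follows from (12).

Under the hypothesis of c), the point $z(t)$ has $v=1/u$ and thus $\|a(z(t))\|_\infty\le\kappa-2$. It is therefore the zero of $R$, and the final point satisfies $\|a(z)\|_\infty\le\kappa-1$. □

### 4.3 The Work in a Trial

**Proposition 4** *All scalings in Algorithm 1 satisfy $\hat x,\hat s\le4ne$. The first trial and every trial at offset $h_0$ accept. The first trial takes*
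$$O\bigl(\kappa^2[\log(\kappa n)+\log(2+B)]\bigr)$$
*passes. Any later trial takes $O(\kappa^2[\log(\kappa n)+w])$ passes, where $w=\log(t'/t)$ with $t'$ as in Step 2).*

**Proof:** The first scaling is $\hat x=e$, $\hat s=t_1e$. Later, (8) gives $\hat x\le x^k$ and $\hat s\le t_k/x^k$. By induction $z^k$ satisfies (10), and so Proposition 1 bounds both vectors by $4ne$. In the first trial and at offset $h_0$, Proposition 1 also shows that $\hat x$ is within a factor $3$ of $x(t)$. These trials accept by Proposition 3c).

For the numbers of passes, Proposition 3a) shows that it suffices to bound the initial residuals. In the first trial, $\|R(z^0)\|_*=O(B+\sqrt n)$.

Consider a later trial, which starts at $z=z'-(t'-t)d$. Let $\rho'$ and $\rho^1$ be the residuals of $z'$ and $z^1$ in (2), at $t'$ and $t_1$ respectively. The residual of $z$ in (2) at $t$ is
$$\rho'+\frac{t'-t}{1-t_1}\rho^1.$$
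Since $1-t_1\ge1/(32n)$, its weighted norm is at most $33n\delta t'$.

Let $\hat x',\hat s'$ be given by (8) at the offset of $z'$, which may be zero. By Proposition 3b), $x'/\hat x'$ and $s'/\hat s'$ are at most $(\kappa+2)e$. By (8), $\hat x\ge2^{-w-1}\hat x'$ and $\hat s\ge2^{-w}\hat s'$. So $z'$ contributes $O(\kappa2^w)$ to each component of $u$ and $v$.

The $x$- and $s$-components of $d$ are $O(n)$, by Proposition 1 and (10). As $1/\hat x=\hat s/t$ and $1/\hat s=\hat x/t$, the shift $(t'-t)d$ contributes $O(n^22^w)$. Altogether, $\|R(z)\|_*=O(\kappa n^32^wt)$. □

## 5. Complexity Analysis

**Theorem 1** *Assume (A1) and (A2), let $G\ge2$, and put $P=P_G$. For every choice of solver outputs obeying (6), the following hold.*

a) *Algorithm 1 stops after at most $3P$ iterations. Its final point satisfies (10) with $t=2^{-L}$, and*
$$x^Ts\le1.03\,n\,2^{-L},\quad \|Ax-b\|\le(\|\bar b\|+\sigma)2^{-L},\quad \|A^Ty+s-c\|\le(\|\bar c\|+1)2^{-L}.$$

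b) *It uses $O\bigl(P\log(2+L/P)\bigr)$ different scalings.*

c) *The number of solver calls is at most*
$$C_G\bigl(P\log^2(2n)+L+\log(2+B)\bigr),\qquad C_G=O(G^6\log^2G).$$
*The term $\log(2+B)$ arises only in the first iteration.*

**Theorem 2** *Assume (A1) and (A2). Consider any $M$-trajectory with $T$ arcs of degrees $p_1,\dots,p_T$, and put*
$$D=\sum_{k=1}^T\bigl(p_k\log(2p_k)+\log M\bigr).$$

a) *If all degrees are one and $G\ge4M^6$, then $P_G\le T$.*

b) *If $G\ge5M^{24}$, then $P_G=O(D)$.*

c) *For every $G\ge2$, we have $P_G=O(nD\log(2M))$. If all degrees are one, $D$ can be replaced by $T$.*

d) *For every $G\ge2$, we have $P_G\le1+10\sqrt n\,L$.*

Parts a) and b) are meant for constant $M$, as in (4). Part c) covers the wide neighborhood (5) with the fixed choice $G=2$. Part d) is a worst-case safeguard.

We need four further propositions. The first is standard, and it justifies the values of $M$ given in Section 3.1.

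**Proposition 5** *A point $(\tilde x,\tilde s)$ in the neighborhood (4) is within a factor $(1+\beta)/(1-\beta)$ of $(x(t),s(t))$ in each coordinate, and*
$$\|x(t)/\tilde x-e\|\le\beta/(1-\beta). \tag{13}$$
*A point in (5) is within a factor $2n\beta$.*

**Proof:** In both cases, $x(t)-\tilde x$ is orthogonal to $s(t)-\tilde s$.

For (4), write $\tilde x\tilde s=t(e+g)$ and $q=x(t)/\tilde x$. Orthogonality reads $\sum_i(q_i-1)^2/q_i=-(q-e)^Tg$. With $\alpha=\|q-e\|$, we get $\alpha^2/(1+\alpha)\le\beta\alpha$, which is (13). The same bound holds for $s$. The opposite ratios follow from $\tilde x/x(t)=(e+g)\,s(t)/\tilde s$ and its counterpart.

For (5), orthogonality gives $e^T(\tilde x/x(t)+\tilde s/s(t))=2n$. So each ratio is at most $2n$, while the product of the two ratios in a coordinate is at least $1/\beta$. □

**Proposition 6** *The interval of an $M$-arc of degree one is $4M^6$-steady.*

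**Proof:** Let the interval be $[t_-,t_+]$ and fix $i$. Put $\alpha_1=\tilde x_i(t_-)/\tilde x_i(t_+)$, $\alpha_2=\tilde s_i(t_-)/\tilde s_i(t_+)$, and $\alpha=\max\{\alpha_1,\alpha_2\}$. The product $\tilde x_i\tilde s_i$ is within a factor $M^2$ of $t$. Evaluating it at $t=\lambda t_++(1-\lambda)t_-$ gives
$$\lambda M^{-4}\le\bigl(\lambda+(1-\lambda)\alpha_1\bigr)\bigl(\lambda+(1-\lambda)\alpha_2\bigr)\le M^4\qquad(0\le\lambda\le1).$$
The choice $\lambda=1/2$ shows $\alpha\le4M^4$. If $\alpha\le1$, the choice $\lambda=\alpha$ shows $\alpha\ge1/(4M^4)$. So one of the affine functions $\tilde x_i,\tilde s_i$ varies by at most a factor $4M^4$. The corresponding coordinate of the path varies by at most $4M^6$. □

For higher degrees, a bound on the variation of each single coordinate is not enough, since the $n$ coordinates might vary at different times. We need one partition that serves all of them. It exists because every product $\tilde x_i\tilde s_i$ is comparable to the same function $t$, which restricts where its complex zeros can lie.

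**Proposition 7** *The interval of an $M$-arc of degree $p$ is a union of $O(p\log(2p)+\log M)$ intervals that are $5M^{24}$-steady.*

**Proof:** Let the interval be $I=[t_-,t_+]$ with $t_-<t_+$, and put $\Gamma=M^2$. For $t$ in the interior of $I$, define
$$\lambda(t)=\sqrt{(t-t_-)(t_+-t)},\qquad \nu(t)=\frac{p+\sqrt{t_-t_+}/t}{\lambda(t)},\qquad \Lambda(t)=\frac1t+\nu(t)\ln(2p+1).$$
These functions do not depend on the coordinate, and $\int_I\nu(t)\,dt=\pi(p+1)$.

Fix $i$, and put $f=\tilde x_i\tilde s_i$ and $g(\zeta)=f(\zeta)/\zeta$ for complex $\zeta$. Then $\Gamma^{-1}\le g\le\Gamma$ on $I$.

**Growth in the complex plane.** Let $\mathcal G_\infty$ and $\mathcal G_0$ be the Green functions of the complement of $I$ with poles at $\infty$ and $0$. The function $g$ has at most a simple pole at $0$, a pole of order at most $2p$ at $\infty$, and no others. The maximum principle for subharmonic functions [17] gives
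$$\ln|g|\le\ln\Gamma+2p\,\mathcal G_\infty+\mathcal G_0.$$

To estimate $\mathcal G=\mathcal G_\infty(\zeta)$, write
$$\zeta=\tfrac{t_++t_-}2+\tfrac{t_+-t_-}2\cos(\psi+\mathrm i\mathcal G),\qquad t=\tfrac{t_++t_-}2+\tfrac{t_+-t_-}2\cos\phi$$
with real $\psi,\phi$. Then
$$|\zeta-t|=(t_+-t_-)\,\Bigl|\sin\tfrac{\psi+\phi+\mathrm i\mathcal G}2\Bigr|\,\Bigl|\sin\tfrac{\psi-\phi+\mathrm i\mathcal G}2\Bigr|.$$
Recall that $|\sin(\alpha+\mathrm i\omega)|^2=\sin^2\alpha+\sinh^2\omega$. Both sines therefore have modulus at least $\mathcal G/2$, and one has modulus at least $|\sin\phi|/2$. This proves the first of the bounds
$$\mathcal G_\infty(\zeta)\le\frac{2|\zeta-t|}{\lambda(t)},\qquad \mathcal G_0(\zeta)\le\frac{2|\zeta-t|\sqrt{t_-t_+}}{|\zeta|\,\lambda(t)}.$$
The second follows from the first by the substitution $\zeta\mapsto1/\zeta$. Consequently,
$$|g(\zeta)|\le\Gamma\exp\bigl(4\nu(t)|\zeta-t|\bigr)\qquad\text{if }|\zeta|\ge t/2. \tag{14}$$

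**Counting zeros.** Fix $t$. Let $\varrho_1\le\varrho_2\le\cdots$ be the distances from $t$ to the at most $2p$ zeros of $f$, counted with multiplicity.

For every $r>0$, some circle about $t$ with radius in $[r,3r]$ lies in $\{|\zeta|\ge t/2\}$. By (14) and the maximum principle, $|f|\le\Gamma(t+3r)\exp(12\nu r)$ on the disc $|\zeta-t|\le r$. Since $f(t)\ge t/\Gamma$, Jensen's formula gives
$$\sum_{\varrho_j\le r}\ln\frac r{\varrho_j}\le2\ln\Gamma+\ln\Bigl(1+\frac{3r}t\Bigr)+12\nu r. \tag{15}$$
Take $r=3\varrho_j$ and use $\ln(1+\alpha)\le\sqrt\alpha$. This yields
$$j\le2\ln\Gamma+3\sqrt{\varrho_j/t}+36\nu\varrho_j.$$
If $j\ge4\ln\Gamma$, one of the last two terms is at least $j/4$. Then $1/\varrho_j\le144\,(1/(j^2t)+\nu/j)$, and summation over $j\le2p$ gives
$$\sum_{j\ge4\ln\Gamma}\frac1{\varrho_j}\le288\,\Lambda(t). \tag{16}$$

**Short intervals.** Let $I'\subset I$ have length $h>0$ and satisfy $\int_{I'}\Lambda\le1/500$. Choose an interior point $t$ of $I'$ with $h\Lambda(t)\le1/500$. The zeros of $\tilde x_i$ are among those of $f$. Hence, for $t'\in I'$,
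$$\ln\frac{\tilde x_i(t')}{\tilde x_i(t)}\le\sum_j\ln\Bigl(1+\frac h{\varrho_j}\Bigr).$$
We split this sum into three parts.

- The terms with $\varrho_j\le h$ total at most $2\ln\Gamma+24h\Lambda$, by (15) with $r=2h$.
- The other terms with $j<4\ln\Gamma$ are each at most $\ln2$, so they total at most $3\ln\Gamma$.
- The remaining terms total at most $288h\Lambda$, by (16).

Since $312/500<\ln2$, the ratio is at most $2\Gamma^5$. The same holds for $\tilde s_i$. Thus $x_i(t')/x_i(t)$ and $s_i(t')/s_i(t)$ are at most $2\Gamma^6$. For $t',t''\in I'$ we have $t/t''\le500/499$, and so
$$\frac{x_i(t')}{x_i(t'')}=\frac{x_i(t')}{x_i(t)}\cdot\frac{s_i(t'')}{s_i(t)}\cdot\frac t{t''}\le5\Gamma^{12}.$$
This holds for every $i$, so $I'$ is $5M^{24}$-steady. It follows that any $[\alpha,\omega]\subset I$ is a union of at most
$$1+500\bigl(\ln(\omega/\alpha)+\pi(p+1)\ln(2p+1)\bigr) \tag{17}$$
such intervals.

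**The remainder of a long interval.** Put
$$E=\Gamma\exp(24),\qquad \epsilon=1/(12E\Gamma),\qquad Q=20p^3/\epsilon.$$
Then $\ln Q=O(\log(2pM))$. If $t_+\le Q^2t_-$, then (17) finishes the proof. Otherwise we apply (17) to $[t_+/Q,t_+]$, and show that $[t_-,t_+/Q]$ is steady as a whole.

Let $2t_-\le|\zeta|\le t_+/(2p^2)$ and take $t=|\zeta|$. Then $\lambda(t)\ge\sqrt{t\,t_+}/2$, so
$$t\nu(t)\le2p\sqrt{t/t_+}+2\sqrt{t_-/t}\le3.$$
By (14), $|g|\le E$ on this annulus. Write $g(\zeta)=\sum_{j\ge-1}g_j\zeta^j$. Cauchy's estimates give $|g_{-1}|\le2t_-E$ and $|g_j|\le E(2p^2/t_+)^j$ for $j\ge1$.

The radius $r_0=\epsilon t_+/(2p^2)$ is at least $2t_-/\epsilon$. On the circle $|\zeta|=r_0$ we therefore have
$$|g-g_0|\le3E\epsilon=\frac1{4\Gamma}.$$
Since $g(r_0)\ge1/\Gamma$, it follows that $|f(\zeta)-g_0\zeta|<|g_0\zeta|$ on this circle. By Rouché's theorem, $f$ has exactly one zero in $|\zeta|\le r_0$.

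Hence one of $\tilde x_i,\tilde s_i$ has no zero in that disc. Its modulus is a constant times at most $p$ factors $|1-t/\zeta|$ with $|\zeta|>r_0$. For $0<t\le t_+/Q$, each factor is within $1/(10p)$ of $1$. This polynomial thus varies by at most a factor $2$ on $[t_-,t_+/Q]$, and the interval is $2M^2$-steady. □

**Proposition 8** *A $G$-steady interval is a union of at most $1+20n(3+\ln G)$ intervals that are $2$-steady. Moreover, $P_2\le1+10\sqrt n\,L$.*

**Proof:** For each $i$, let $\chi_i$ be one of the two functions $x_i,s_i$, and put $\Phi=\Psi+\sum_i\ln\chi_i$. For $t'<t$, let $\gamma=t'/t$ and $r_i=\chi_i(t')/\chi_i(t)$. The left-hand side of (9) equals $\sum_i(r_i+\gamma/r_i)$. Therefore
$$(1-\gamma)\bigl(\Phi(t)-\Phi(t')\bigr)=\sum_i\Bigl[(r_i-1-\ln r_i)+\gamma\Bigl(\frac1{r_i}-1+\ln r_i\Bigr)\Bigr].$$
Both expressions in parentheses on the right are nonnegative, so $\Phi$ is nondecreasing. If some $r_i$ equals $2^{\pm1/2}$, the right-hand side is at least $1/20$.

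Traverse an interval downward. Make a cut whenever some $\chi_i$ has changed by a factor $\sqrt2$ since the last cut. All pieces are $2$-steady. On a completed piece $[t',t]$, the function $\Phi$ drops by at least
$$\frac1{20}\max\Bigl\{1,\ \frac1{\ln(t/t')}\Bigr\}.$$

On a $G$-steady interval, choose the $\chi_i$ that vary by at most a factor $G$. The total drop is then at most $3n+n\ln G$, which proves the first claim.

On $[2^{-L},1]$, choose $\chi_i=x_i$. Proposition 1 and the arithmetic-geometric mean inequality give $\sum_i\ln s_i(t)\le n\ln3$. So the total drop is at most $n(2+\ln3+L\ln2)\le5nL$. The logarithmic lengths of the pieces sum to at most $L$. If $k$ pieces are completed, the Cauchy–Schwarz inequality gives $k^2\le20L\cdot5nL$. □

**Proof of Theorem 1:** By Proposition 4, each iteration advances by at least $h_0$, so the algorithm stops at $\tau=L$. The properties of the final point follow from Proposition 3b) and $\|R(z)\|_*\le\delta t$.

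**Number of iterations.** It suffices to show that a $G$-steady interval $I$ contains at most three of the parameters $t_1,t_2,\dots$. Since $x_is_i=t$, there are exponents $\theta_i^*\in\{0,1\}$ such that
$$G^{-1}\le\frac{x_i(t')}{x_i(t)}\Bigl(\frac t{t'}\Bigr)^{\theta_i^*}\le G\qquad(t,t'\in I). \tag{18}$$

Suppose $t_k,\dots,t_{k+3}\in I$ with $k\ge1$. Then the search from $z^k$ rejected the offset $\ell_k+h_0$, and the search from $z^{k+1}$ rejected the offset $\ell_{k+1}+h_0$. Both rejected parameters lie in $I$.

Put $H=\log(4G^2)$. Consider a trial from $z^k$ at an offset $h\le H+1$ whose parameter $t$ lies in $I$. Whatever $\theta$ is, $|\theta_i\lfloor h\rfloor-\theta_i^*h|\le h$. By (10) and (18), the scaling is within a factor
$$1.02\,G\,2^{H+1}=8.16\,G^3\le\kappa-2$$
of $x(t)$, and the trial accepts. Hence $\ell_k>H$.

Again by (10) and (18), the ratio $x_i^{k+1}/x_i^k$ is within a factor $1.03\,G$ of $2^{-\theta_i^*\ell_k}$. Since $2^{\ell_k/2}>2G$, Step 1) at $z^{k+1}$ finds $\theta=\theta^*$.

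Every trial from $z^{k+1}$ with parameter in $I$ therefore has a scaling within a factor $2.04\,G$ of $x(t)$, and it accepts. This contradicts the second rejection, and proves a).

**Number of scalings.** The search from $z^k$ makes $O(\log(2+\ell_k))$ trials in Step 3). Step 4) starts with a bracket of length at most $\max\{1,\ell_k\}$, and each trial shrinks the bracket to at most $2/3$ of its length. After $O(\log(2+\ell_k))$ trials the length is at most $1$. The remaining $O(\log(2n))$ trials involve at most two values of $\lfloor h\rfloor$.

So the search uses $O(\log(2+\ell_k))$ scalings. There are fewer than $3P$ searches, and $\sum_k\ell_k\le L$. Part b) follows by concavity.

**Number of solver calls.** Consider the numbers $w$ of Proposition 4 within one search. In Step 3) they sum to at most $\max\{1,2\ell_k\}$. In Step 4) each is at most the length of the current bracket. Their total is thus $O(1+\ell_k)$.

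By Proposition 4, the number of passes in the search is
$$O\Bigl(\kappa^2\log\kappa\,\bigl[\bigl(\log(2+\ell_k)+\log(2n)\bigr)\log(2n)+1+\ell_k\bigr]\Bigr).$$
Since $\log^2(2+\ell_k)=O(1+\ell_k)$, the expression in square brackets is $O(\log^2(2n)+\ell_k)$. Each pass takes $O(\log\kappa)$ solver calls. Summing over $k$ and adding the first trial proves c). □

**Proof of Theorem 2:** Parts a) and b) follow by applying Propositions 6 and 7 to each arc. For c), refine the resulting intervals by Proposition 8 and use $P_G\le P_2$. Part d) is the second claim of Proposition 8. □

**Remark 1:** For the bound on solver calls, $M$ need not be known. One can interleave runs with $G=2^j$, $j=1,2,\dots$, and give the $j$th run a share $2^{-j}$ of the calls. This changes only the dependence of the constant on $M$.

**Remark 2:** Any fixed number in $(0,1)$ can replace $1/2$ in (6), at the cost of a constant factor. If the solver halves the unweighted Euclidean residual instead, the equivalence of the two norms costs a factor $O(\log(2n)+|\log\sigma|)$ in the number of calls.

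## 6. An Example

The comparison can be strict by a power of $n$. Take $n/2$ independent copies of the problem
$$\min\{x_1 : x_1+x_2=2,\ x\ge0\},$$
and start at the feasible central point with $\mu_0=1$. Before rescaling, the path in each copy satisfies
$$x_2(t)=1-t+\sqrt{1+t^2},\qquad s_1(t)=1+t/x_2(t).$$
Both functions take values in $[1,2]$, so $P_2=1$. Algorithm 1 with $G=2$ takes at most three iterations and $O(\log^2(2n)+L)$ solver calls.

Now fix $p$ and $\beta$, and consider an arc of degree $p$ in the neighborhood (4). Its primal components are at most $2$. By (13), the average of its second components over the copies is a polynomial of degree at most $p$ that is within $C_\beta/\sqrt n$ of $x_2(t)$.

The function $x_2$ is smooth and is not a polynomial on $[1/2,1]$. Hence its derivative of order $p+1$ is bounded away from zero on some subinterval $I_p$. If the arc covers a part of $I_p$ of length $h$, a finite difference of order $p+1$ gives $h^{p+1}\le C_{p,\beta}/\sqrt n$.

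Every trajectory of degree $p$ in (4) therefore has at least $c_{p,\beta}\,n^{1/(2p+2)}$ arcs, with $c_{p,\beta}>0$. In particular, the best exact method that moves along line segments in the Euclidean neighborhood needs at least a constant times $n^{1/4}$ steps on this problem.

## 7. Concluding Remarks

Under (A1) and (A2), solves with a fixed relative residual suffice to follow the central path with nearly the same effort as any exact method that stays within a constant factor of it along arcs that are polynomial in the path parameter. This holds on each individual linear program. The singular value bound $\sigma$ enters only the residual norm and the cost of the first iteration.

The result has limits.

- The constants are very large. We have not tried to optimize them, and we make no claim about practical speed.
- The theorems concern the algorithm given here, and they do not bound the iteration count of the algorithm in [6].
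- We count solver calls, not the work inside a call, and we do not treat unsolvable problems.
- Methods that follow a different path, or whose arcs are not polynomial in $t$, are covered only insofar as they yield an $M$-trajectory.
- We do not know whether the factor $\log^2(2n)$ is necessary, or how far the factor $n$ for wide neighborhoods can be reduced.
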